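\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Optimal Reward Theorem\\ for a Mean Field Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Nutz and Zhang on the rank-based reward that brings a given fraction of a population to its goal in the least time. As in their work, effort has a quadratic cost whose coefficient satisfies a monotonicity condition, and rewards are decreasing and piecewise Lipschitz; we use right-continuous versions. First, we show directly that an effort is an equilibrium if and only if it solves a linear equation. Second, we obtain the optimal reward, its uniqueness and the minimal time from one application of the Cauchy--Schwarz inequality.
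\end{abstract}

\section{Introduction}\label{se:intro}

In this note, we give a new proof of the main theorem of Nutz and Zhang~\cite{NZ19}. The theorem concerns a race among a continuum of agents, and a principal who uses prizes to speed it up.

Picture a large number of laboratories working on the same problem. When a fraction $r$ of them has succeeded, a laboratory exerting effort $\lambda$ succeeds at rate $\lambda$ and incurs costs at rate $c(r)\lambda^2$, where $c$ is positive and Lipschitz. Success at rank $r$ earns $R(r)$. Here $R$ is nonnegative, decreasing,\footnote{Monotonicity is always meant in the weak sense.} piecewise Lipschitz and continuous at $1$, and we take it right-continuous (Remark~\ref{rk:versions}). The principal chooses $R$ subject to $\int_0^1R\,dr\le B$, and wants a fraction $\alpha\in(0,1)$ to succeed as early as possible in equilibrium. Provided that $c(r)(1-r)/(2-r)$ is decreasing, this problem has a unique and explicit solution (Theorem~\ref{th:principal}).

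Our proof starts by asking which reward makes a given effort an equilibrium. The answer (Theorem~\ref{th:equilibrium}) is linear in the effort:
\[
  R(r)=R(1)+2c(r)\lambda(r)+\int_r^1\frac{c(s)\lambda(s)}{1-s}\,ds .
\]
Integrating this equation expresses the budget through $\lambda$. The completion time $T$ is an integral of $1/\lambda$, and so
\[
  BT\ \ge\ \int_0^\alpha\frac{(2-r)c\lambda}{1-r}\,dr\int_0^\alpha\frac{dr}{(1-r)\lambda}
  \ \ge\ \bigg(\int_0^\alpha\frac{\sqrt{(2-r)c}}{1-r}\,dr\bigg)^2 .
\]
Equality holds for just one effort, and the linear equation turns that effort into the optimal reward. In particular, neither the shape of the reward nor its cut-off at $\alpha$ has to be known in advance.

The proof is self-contained. It includes the existence and uniqueness of the equilibrium, which give meaning to the principal's problem. The results of~\cite{NZ19} on finitely many players are not treated here.

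\subsection{Literature}

The model and the solutions of both problems are due to Nutz and Zhang \cite[Theorems~2.2 and~3.1]{NZ19}; we refer to the arXiv version throughout, and know of no other proof of these results. To find the equilibrium, they establish Lipschitz regularity of the unknown value function by comparing controls, pass to a Hamilton--Jacobi equation by dynamic programming, and appeal to a verification argument. To solve the principal's problem, they first reduce to rewards vanishing after $\alpha$ and deduce uniqueness from strict convexity. They then introduce a new unknown $f$, invert the map $R\mapsto f$ by an approximation argument, describe its image, and check the sign of all directional derivatives at a candidate.

Their unknown is $f=2\sqrt{1-r}\,c\lambda$. For rewards vanishing after $\alpha$, our linear equation and our expressions for the budget and the time therefore appear in their proof, in other notation. What is different here is that the linear equation is derived for every reward scheme from an explicit formula for the agents' payoff, so that no regularity estimate or dynamic programming principle is needed. A single inequality then replaces the reduction, the convexity argument and the calculus of variations.

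The tools are classical. Pricing each effort before choosing among efforts is the method of Grossman and Hart~\cite{GH83}, and converting payments into a weighted cost by exchanging integrals goes back to Myerson~\cite{My81}. Testing a control against a brief deviation is the idea behind Howard's policy improvement~\cite{Ho60}, and the first-order condition that it yields is the one found in~\cite{NZ19}. For rank-based mean field games driven by diffusions, Bayraktar, Cvitani\'c and Zhang~\cite{BCZ19} recover rewards from target equilibria, and Bayraktar and Zhang~\cite{BZ21} identify optimal designs through equality in Jensen's inequality. Variants of the Poissonian game with teams and with switching costs are studied by Yu, Zhang and Zhou~\cite{YZZ21} and by Liang, Wang and Yu~\cite{LWY26}.

Section~\ref{se:game} describes the game and characterizes its equilibrium, and Section~\ref{se:principal} states the solution of the principal's problem. Both theorems are proved in Appendix~\ref{se:proofs}.

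\section{Mean Field Game}\label{se:game}

A \emph{control} is a function $\lambda:[0,1)\to\R_+$ such that $[0,1)$ splits into finitely many intervals $[a,b)$ on which $\lambda$ is Lipschitz. The set of controls is denoted by $\Lambda$; its elements are bounded and right-continuous. A \emph{reward scheme} is a decreasing function $R:[0,1]\to\R_+$ with $R|_{[0,1)}\in\Lambda$ and $R(1-)=R(1)$. Throughout, $c:[0,1]\to(0,\infty)$ is a Lipschitz function.

If the population uses $\lambda\in\Lambda$ and the game starts at rank $r\in[0,1)$, the fraction of agents who have arrived at the goal is the \emph{state} $\rho$ given by\footnote{In~\cite{NZ19}, this equation is tied to a continuum of agents by an exact law of large numbers. The definition of equilibrium only involves \eqref{eq:state} and \eqref{eq:payoff}, so that construction plays no role here.}
\begin{equation}\label{eq:state}
  \rho(t)=r+\int_0^t\lambda(\rho(s))(1-\rho(s))\,ds,\qquad t\ge0 .
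\end{equation}
Solving on one Lipschitz interval after the other gives a unique solution. It is increasing, and it stays below $1$ because $1-\rho(t)=(1-r)\exp(-\int_0^t\lambda(\rho(s))\,ds)$. We call $\beta=\lim_{t\to\infty}\rho(t)$ the \emph{final rank}. By uniqueness, the state cannot pass a zero of $\lambda$, so $\lambda>0$ on $[r,\beta)$. Restarting the game at a rank visited by $\rho$ shifts time and leaves $\beta$ unchanged.

A single agent does not influence $\rho$. If she uses $\mu\in\Lambda$, her arrival time $\tau\in(0,\infty]$ satisfies
\[
  P\{\tau>t\}=S(t):=\exp\Big(-\int_0^t\mu(\rho(s))\,ds\Big),
\]
and her payoff is
\begin{equation}\label{eq:payoff}
  J_r(\mu;\lambda)=E\Big[R(\rho(\tau))-\int_0^\tau c(\rho(t))\mu(\rho(t))^2\,dt\Big],
\end{equation}
where the reward on $\{\tau=\infty\}$ is $R(1)$. We say that $\lambda$ is an \emph{equilibrium} if $J_r(\mu;\lambda)\le J_r(\lambda;\lambda)$ for all $\mu\in\Lambda$ and $r\in[0,1)$.

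\begin{theorem}\label{th:equilibrium}
Let $R$ be a reward scheme. A control $\lambda\in\Lambda$ is an equilibrium if and only if
\begin{equation}\label{eq:linear}
  R(r)=R(1)+2c(r)\lambda(r)+\int_r^1\frac{c(s)\lambda(s)}{1-s}\,ds,\qquad r\in[0,1).
\end{equation}
This equation has exactly one solution in $\Lambda$, namely
\begin{equation}\label{eq:solution}
  \lambda=\frac{R-v}{2c},\qquad\text{where}\quad v(r)=\frac1{2\sqrt{1-r}}\int_r^1\frac{R(y)}{\sqrt{1-y}}\,dy,
\end{equation}
and the equilibrium payoff is $J_r(\lambda;\lambda)=v(r)$.
\end{theorem}

\begin{remark}\label{rk:versions}
Right-continuity is not imposed in~\cite{NZ19}, where $\1_{[0,\alpha]}$ is written in place of our $\1_{[0,\alpha)}$ below. Some convention at the jumps is needed: for $\lambda=\1_{[0,1/2]}$, a solution of~\eqref{eq:state} can neither stay at $1/2$ nor leave it. Our choice changes finitely many values, so it affects neither budgets nor almost-everywhere statements. It also costs the principal nothing. Indeed, lowering $R$ to its right-continuous version cannot raise $J_r(\mu;\lambda)$, and it preserves $J_r(\lambda;\lambda)$ because the rank of an agent who uses $\lambda$ has a density on $\{\tau<\infty\}$. Any equilibrium thus remains one.
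\end{remark}

\section{Mean Field Principal--Agent Problem}\label{se:principal}

For a reward scheme $R$, let $\rho$ be the equilibrium state started at rank $0$ and set
\[
  T_\alpha(R)=\inf\{t\ge0:\ \rho(t)\ge\alpha\}\in(0,\infty].
\]
The following is the main theorem of~\cite{NZ19}.

\begin{theorem}\label{th:principal}
Let $\alpha\in(0,1)$ and $B>0$, and suppose that
\begin{equation}\label{eq:cost}
  r\mapsto\frac{c(r)(1-r)}{2-r}\quad\text{is decreasing.}
\end{equation}
Among all reward schemes with $\int_0^1R(r)\,dr\le B$, the minimum of $T_\alpha(R)$ is
\[
  T^*_\alpha=\frac{4C^2}{B},\qquad\text{where}\quad C=\frac12\int_0^\alpha\frac{\sqrt{c(r)(2-r)}}{1-r}\,dr .
\]
It is attained by exactly one reward scheme,
\[
  R^*(r)=\frac BC\bigg\{\sqrt{\frac{c(r)}{2-r}}+\frac12\int_r^\alpha\frac1{1-s}\sqrt{\frac{c(s)}{2-s}}\,ds\bigg\}\1_{[0,\alpha)}(r),
\]
whose equilibrium is
\[
  \lambda^*(r)=\frac{B}{2C}\,\frac{1}{\sqrt{(2-r)c(r)}}\,\1_{[0,\alpha)}(r).
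\]
If $c$ is constant, then $T^*_\alpha=4cC'^2/B$ and
\[
  R^*(r)=\frac{B}{C'}\bigg\{\frac1{\sqrt{2-r}}+\frac{L(r)}2\bigg\}\1_{[0,\alpha)}(r),
\]
where
\[
  L(r)=\log\frac{(1+\sqrt{2-\alpha})(1-\sqrt{2-r})}{(1-\sqrt{2-\alpha})(1+\sqrt{2-r})},\qquad
  C'=\frac{C}{\sqrt c}=\sqrt2-\sqrt{2-\alpha}+\frac{L(0)}2 .
\]
\end{theorem}

Condition~\eqref{eq:cost} serves only to make $R^*$ decreasing; the bound $T_\alpha(R)\ge4C^2/B$ is proved without it. The following remark, which is not used in the proofs, shows that this bound does not even require solving the game.

\begin{remark}\label{rk:oneDeviation}
Let $\lambda$ be an equilibrium with final rank $\beta$ from the initial rank $0$, and normalize $R(1)=0$, which does not increase the budget. For $\theta\in(0,1]$, an agent using
\[
  \mu_\theta(s)=\frac{\theta(1-s)}{1-\theta s}\,\lambda(s)
\]
has $P\{\tau\le t\}=\theta\rho(t)$ and hence earns $\theta\int_0^\beta(R-c\mu_\theta)\,ds$. This is largest at $\theta=1$. Subtracting the payoffs and dividing by $1-\theta$ gives
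\[
  B\ge\int_0^\beta R\,ds\ge\int_0^\beta\frac{1+\theta-\theta s}{1-\theta s}\,c\lambda\,ds,\qquad\theta<1 .
\]
As $\theta\uparrow1$, Fatou's lemma yields $B\ge\int_0^\beta\frac{2-s}{1-s}\,c\lambda\,ds$. If $\beta\ge\alpha$, this is all that the Cauchy--Schwarz step~\eqref{eq:CS} requires.
\end{remark}

\appendix
\section{Proofs}\label{se:proofs}

\subsection{Proof for Section~\ref{se:game}}

In this subsection, primes denote right derivatives. Every function that we differentiate is locally Lipschitz, and hence the integral of its derivative. In integrals over time, functions of the rank are evaluated at $\rho(t)$.

\begin{proof}[Proof of Theorem~\ref{th:equilibrium}]
Subtracting a constant from $R$ subtracts the same constant from $v$ and from all payoffs, so we may assume that $R(1)=0$. Since $\tau$ has density $S\mu$ on $(0,\infty)$,
\begin{equation}\label{eq:J}
  J_r(\mu;\lambda)=\int_0^\infty S\,(\mu R-c\mu^2)\,dt .
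\end{equation}
The integral converges absolutely, as $\int_0^\infty S\mu\,dt\le1$. For $\mu=\lambda$ we have $S=(1-\rho)/(1-r)$ and $S\lambda\,dt=d\rho/(1-r)$. Thus, with $\beta$ the final rank,
\begin{equation}\label{eq:conform}
  J_r(\lambda;\lambda)=\frac1{1-r}\int_r^\beta(R-c\lambda)\,ds .
\end{equation}

(i) \emph{Equation~\eqref{eq:linear} has the unique solution~\eqref{eq:solution}.}
Let $\lambda$ be a solution and let $u(r)$ be the integral in~\eqref{eq:linear}. Then $u(1-)=0$ and $2(1-r)u'=u-R$; that is, $(\sqrt{1-r}\,u)'=-R/(2\sqrt{1-r})$. Integration over $[r,1)$ gives $u=v$, and hence~\eqref{eq:solution}.

Conversely, define $\lambda$ by~\eqref{eq:solution}. As $v(r)$ is a weighted average of $R$ over $[r,1]$, we have $0\le v\le R$, and $v$ extends continuously by $v(1)=0$. Differentiating,
\begin{equation}\label{eq:vprime}
  v'=-\frac{R-v}{2(1-r)}=-\frac{c\lambda}{1-r},
\end{equation}
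which integrates to~\eqref{eq:linear}. Moreover, $R(r)/(1-r)$ is bounded because $R$ is Lipschitz near $1$. Hence $v$ is Lipschitz and $\lambda\in\Lambda$.

\medskip
(ii) \emph{The solution is an equilibrium.}
Fix an initial rank $r$, with final rank $\beta$. If $R(\beta)>0$, then $\beta<1$ and the average $v(\beta)$ is strictly smaller than $R(\beta)$. By~\eqref{eq:solution}, $\lambda$ is then bounded away from zero at and just to the left of $\beta$, so $\rho$ cannot converge to $\beta$. Therefore $R(\beta)=0$, and $v(\rho(t))\to0$.

Let $\mu\in\Lambda$. By~\eqref{eq:state} and~\eqref{eq:vprime}, the time derivative of $v(\rho)$ is $-c\lambda^2$. Using $R=v+2c\lambda$, we complete the square:
\[
  S\,(\mu R-c\mu^2)=S\,(\mu v+c\lambda^2)-Sc\,(\mu-\lambda)^2=-\big(S\,v(\rho)\big)'-Sc\,(\mu-\lambda)^2 .
\]
By~\eqref{eq:J}, it follows that $J_r(\mu;\lambda)=v(r)-\int_0^\infty Sc\,(\mu-\lambda)^2\,dt$. This is maximal for $\mu=\lambda$, with value $v(r)$.

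\medskip
(iii) \emph{Every equilibrium solves~\eqref{eq:linear}.}
Let $\lambda$ be an equilibrium and let $\beta$ be the final rank of the state started at $0$. At every rank $r$ visited by this state, $w(r):=J_r(\lambda;\lambda)$ is given by~\eqref{eq:conform} with this $\beta$. An agent who uses a constant effort $\eps>0$ arrives almost surely, at a rank at most $\beta$, and her expected cost is at most $\eps\max c$. Letting $\eps\downarrow0$, we obtain
\[
  0\le R(\beta)\le w(r)\le\frac1{1-r}\int_r^\beta R\,ds .
\]
The right-hand side tends to $0$ as $r\to\beta$ along the state; for $\beta=1$, this is because $R(1-)=0$. Hence $w(r)\to0$, and $R=0$ on $[\beta,1]$. Starting from $r\in[\beta,1)$ there is nothing to win, so $\lambda(r)>0$ would make~\eqref{eq:conform} negative, whereas zero effort earns $0$. Thus $\lambda=0$ on $[\beta,1)$, and~\eqref{eq:linear} holds there.

Now start the game at $r<\beta$, so that $\lambda(r)>0$. Given $\ell\ge0$ and a small $\delta>0$, consider the control equal to $\ell$ on $[r,\rho(\delta))$ and to $\lambda$ elsewhere. It belongs to $\Lambda$ and prescribes the effort $\ell$ until time $\delta$. By~\eqref{eq:J}, its payoff is
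\[
  \varphi(\delta)=\int_0^\delta e^{-\ell t}(\ell R-c\ell^2)\,dt+e^{-\ell\delta}\,w(\rho(\delta)),
\]
and $\varphi(\delta)\le w(r)=\varphi(0)$ since $\lambda$ is an equilibrium. Formula~\eqref{eq:conform} shows that $(1-r)w'=w-R+c\lambda$. Hence, with all functions evaluated at $r$,
\[
  0\ge\varphi'(0)=\big[\ell(R-w)-c\ell^2\big]-\big[\lambda(R-w)-c\lambda^2\big].
\]
The positive number $\lambda(r)$ therefore maximizes $\ell(R-w)-c\ell^2$ over $\ell\ge0$, which means that $R=w+2c\lambda$ on $[0,\beta)$. It follows that $(1-r)w'=-c\lambda$. Since $w(\beta-)=0$ and $\lambda=0$ on $[\beta,1)$, we conclude that $w(r)=\int_r^1\frac{c\lambda}{1-s}\,ds$, and~\eqref{eq:linear} holds on $[0,\beta)$ as well.
\end{proof}

\subsection{Proof for Section~\ref{se:principal}}

\begin{proof}[Proof of Theorem~\ref{th:principal}]
Let $R$ be a reward scheme with equilibrium $\lambda$. Integrating~\eqref{eq:linear} and exchanging the order of integration gives
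\begin{equation}\label{eq:budget}
  \int_0^1R\,dr=R(1)+\int_0^1\Big(2+\frac r{1-r}\Big)c\lambda\,dr=R(1)+\int_0^1\frac{(2-r)c\lambda}{1-r}\,dr .
\end{equation}
If $T_\alpha(R)<\infty$, then $\lambda>0$ on $[0,\alpha)$, and separating variables in~\eqref{eq:state} gives
\begin{equation}\label{eq:time}
  T_\alpha(R)=\int_0^\alpha\frac{dr}{(1-r)\lambda}.
\end{equation}

(i) \emph{Lower bound and uniqueness.}
Suppose that $\int_0^1R\,dr\le B$ and $T_\alpha(R)<\infty$. By \eqref{eq:budget}, \eqref{eq:time} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
  B\,T_\alpha(R)\ge\int_0^\alpha\frac{(2-r)c\lambda}{1-r}\,dr\int_0^\alpha\frac{dr}{(1-r)\lambda}\ge4C^2 .
\end{equation}
Suppose that both inequalities are equalities. The first one forces $R(1)=0$ and $\lambda=0$ a.e.\ on $[\alpha,1)$, and shows that the first integral equals $B$. The second one forces $\lambda=\kappa/\sqrt{(2-r)c}$ a.e.\ on $[0,\alpha)$ for a constant $\kappa$, so that this integral is $2C\kappa$. Hence $\kappa=B/(2C)$ and, by right-continuity, $\lambda=\lambda^*$. Inserting $\lambda^*$ and $R(1)=0$ into~\eqref{eq:linear} gives $R=R^*$.

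\medskip
(ii) \emph{Attainment.}
The function $R^*$ is positive and Lipschitz on $[0,\alpha)$ and vanishes on $[\alpha,1]$. With $g=c\lambda^*$, we have $R^*=2g+\int_r^\alpha\frac{g}{1-s}\,ds$ on $[0,\alpha)$, and thus
\[
  (R^*)'=2g'-\frac g{1-r}=\frac2{\sqrt{1-r}}\,\big(\sqrt{1-r}\,g\big)'\le0\quad\text{a.e.\ on }[0,\alpha),
\]
because $\sqrt{1-r}\,g=\frac B{2C}\sqrt{c(1-r)/(2-r)}$ is decreasing by~\eqref{eq:cost}. So $R^*$ is a reward scheme. The pair $(R^*,\lambda^*)$ satisfies~\eqref{eq:linear}, which makes $\lambda^*$ its equilibrium. As $\lambda^*$ is bounded away from zero on $[0,\alpha)$, the time $T_\alpha(R^*)$ is finite. Now \eqref{eq:budget} and \eqref{eq:time} give $\int_0^1R^*\,dr=B$ and $T_\alpha(R^*)=4C^2/B$.

\medskip
(iii) \emph{Constant cost.}
We have $L(\alpha)=0$ and $L'(r)=-1/((1-r)\sqrt{2-r})$. This gives the formula for $R^*$, and also those for $C'$ and $T^*_\alpha$, because
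\[
  \frac{\sqrt{2-r}}{1-r}=\frac1{\sqrt{2-r}}-L'(r).\qedhere
\]
\end{proof}

\begin{thebibliography}{9}
\small

\bibitem{BCZ19}
E.~Bayraktar, J.~Cvitani\'c, and Y.~Zhang.
Large tournament games.
\emph{Ann. Appl. Probab.}, 29(6):3695--3744, 2019.

\bibitem{BZ21}
E.~Bayraktar and Y.~Zhang.
Terminal ranking games.
\emph{Math. Oper. Res.}, 46(4):1349--1365, 2021.

\bibitem{GH83}
S.~J. Grossman and O.~D. Hart.
An analysis of the principal--agent problem.
\emph{Econometrica}, 51(1):7--45, 1983.

\bibitem{Ho60}
R.~A. Howard.
\emph{Dynamic Programming and Markov Processes}.
MIT Press, Cambridge, MA, 1960.

\bibitem{LWY26}
Z.~Liang, S.~Wang, and X.~Yu.
Mean field competition of optimal switching: the vanishing entropy regularization approach.
Preprint arXiv:2605.29892, 2026.

\bibitem{My81}
R.~B. Myerson.
Optimal auction design.
\emph{Math. Oper. Res.}, 6(1):58--73, 1981.

\bibitem{NZ19}
M.~Nutz and Y.~Zhang.
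A mean field competition.
\emph{Math. Oper. Res.}, 44(4):1245--1263, 2019.
Preprint arXiv:1708.01308, August 2017.

\bibitem{YZZ21}
X.~Yu, Y.~Zhang, and Z.~Zhou.
Teamwise mean field competitions.
\emph{Appl. Math. Optim.}, 84, 2021.
Preprint arXiv:2006.14472.

\end{thebibliography}

\end{document}
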